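# Three Observations Suffice: Efficient Imitation of Observed Play in Multi-Decision Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large population repeats a finite decision tree with unknown chance probabilities and payoff distributions. Individuals remember only their current strategy and revise it by copying actions from the plays they observe. With one observation per round, Cressman and Schlag (1998) obtain convergence to a possibly inefficient Nash equilibrium of the agent normal form in a task with two sequential decisions. We show that, with three observations, imitation leads to efficient play in every task without ties, whatever the size of the tree, provided that the best actions are initially present. Neither mutation nor experimentation is needed. Three is the smallest sample size with this property. Two observations suffice for centipedes of any length, and nine suffice for all tasks, including those with ties.

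Keywords: Multi-Decision Task, play-wise imitation, sample size, backward induction, lock-in.

JEL classification: C72, C73, D83

## 1 Introduction

A course of action may look poor only because those who take it make mistakes later on. If people imitate success, they abandon it, and with it they lose the observations from which the later mistakes could have been corrected. This paper asks how much imitators must observe in order to avoid this trap.

Our framework is that of Cressman and Schlag (1998), who extend the bandit model of Schlag (1998) to *Multi-Decision Tasks*, that is, to finite decision trees with chance moves. An individual sees the path and the payoff of someone else, but not what that person would have done elsewhere in the tree. The rules they select are *play-wise imitating*: they insert observed actions into one's own strategy. Their main long-run result (Theorems 12 and 13 and Remark 5) concerns the *Centipede Bandit*, which has two decisions in sequence. When expected payoffs are distinct, interior trajectories converge to a Nash equilibrium of the agent normal form. Their simulations show that this equilibrium can be inefficient, and they recover efficiency by appealing to rare mutations. Long-run outcomes in larger trees are left open. Cressman (2003) returns to these bandits, but we know of no result that obtains efficiency in general trees from imitation of observed play alone.

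Elsewhere in the literature, decisions off the path of play are kept in use by mutation (Hart, 2002), by persistent exploration (Jehiel and Samet, 2005), or by the experiments of patient Bayesian agents (Fudenberg and He, 2026). We use none of these. We keep the memory and the copying behavior of Cressman and Schlag and vary only the number of plays observed per round, as Schlag (1999) and Hofbauer and Schlag (2000) do for single decisions.

Our first aim is to show that small samples fail (Section 3). With one observation, no play-wise imitating rule learns the best strategy in all Centipede Bandits. With two, the same is true on a tree with three decisions. The argument also proves the lock-in that Cressman and Schlag found by simulation.

Our second and main aim is to show that the requirement stops growing there (Section 4). With three observations, an explicit play-wise imitating rule attains efficiency in every task without ties (Theorem 2). From any interior state, the population even learns the backward induction action at decisions that it eventually ceases to visit. Thus the two-decision task is replaced by an arbitrary tree, and the set of agent normal form equilibria is replaced by the efficient outcome, at the smallest sample size for which this is possible. Variants of the rule handle all centipedes with two observations, and arbitrary ties with nine.

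Section 5 concludes. The longer proofs are in the Appendix.

## 2 Multi-Decision Tasks

A *tree* is a finite rooted tree whose non-terminal nodes are *decisions* or chance nodes. Decision $v$ has a finite set $S_v$ of actions. A *task* on the tree assigns probabilities, possibly zero, to the moves at each chance node, and a payoff distribution with finite support to each endnode. Payoffs lie in a known bounded interval, normalized to $[0,1]$. Individuals know the tree but not the task.

A *strategy* is an element $s$ of $\times_v S_v$. A *play* is a path from the root to an endnode, together with the realized payoff. The population is infinite, and its *state* $p$ is a distribution over strategies. The state is *interior* if every strategy has a positive share. We write $\pi(p)$ for the average payoff, $\pi^*$ for the largest expected payoff of a strategy, and

$$x_v(i)=p(s_v=i)$$

for the share of the population that plans action $i$ at $v$. A superscript $t$ indicates the round and is omitted when clear.

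In each round every individual performs the task and observes $k$ plays, drawn independently from the population. A *behavioral rule with sample size $k$* maps her strategy, her own play and the $k$ sampled plays to a distribution over strategies for the next round. Everyone uses the same rule. The next state $p^{t+1}$ is the distribution of the revised strategy of an individual drawn from $p^t$. The model of Cressman and Schlag is the case $k=1$.

**Definition 1** *A rule is* play-wise imitating *if it changes the action at a decision only to an action taken at that decision in one of the sampled plays.*

Let $Q_v^*(i)$ be the largest expected payoff attainable after taking $i$ at $v$. Let $G_v$ be the set of *best actions* at $v$, those that maximize $Q_v^*$. The task is *without ties* if every $G_v$ is a singleton.

Imitation cannot introduce an action that nobody plans. We therefore ask for efficiency when best actions are present at the start.

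**Definition 2** *A state is* admissible *if $x_v(G_v)>0$ for every $v$. A rule is* efficient *in a task if $\pi(p^t)\to\pi^*$ from every admissible initial state.*

Interior states are admissible. In an admissible state, plans at different decisions may be arbitrarily correlated, and nobody need hold a best strategy.

An action is *continuing* if some decision follows it in the tree. A tree is *one-sided* if each decision has at most one continuing action. Centipedes of any length are one-sided.

## 3 Lock-In under Small Samples

Both trees in this section begin with a decision between $A$ and $D$.

In the *Centipede Bandit*, $D$ ends the task. After $A$, nature ends the task at an endnode $e$ with probability $q\in[0,1]$. Otherwise she moves to a decision between two terminal actions $a$ and $d$.

In the *Twin Centipede*, each of $A$ and $D$ is followed by a chance move that leads either to an endnode or to a decision among three terminal actions. We keep the notation $e$ and $q$ for the branch following $A$.

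**Theorem 1** *(i) No play-wise imitating rule with sample size one is efficient in all Centipede Bandits without ties.*

*(ii) No play-wise imitating rule with sample size two is efficient in all Twin Centipedes without ties.*

We treat both trees together. Write strategies as $(A,i,j)$ and $(D,i,j)$, where $i$ is the plan after $A$ and $j$ is the plan after $D$. In the Centipede Bandit, $j$ is to be ignored. We use only tasks of the following kind. Action $D$ leads with certainty to an endnode without a further decision, and there pays $1$ with a fixed probability $\pi_D\in(0,1)$ and $0$ otherwise. The payoff at $e$ is $0$ or $1$. Terminal actions at the later decisions have deterministic payoffs.

Under play-wise imitation, the states supported on $(A,i,j)$ and $(D,i,j)$ form an invariant *edge*. On this edge the share $\xi$ of $A$ follows

$$\xi^{t+1}=\xi^t+f_{ij}(\xi^t),$$

where $f_{ij}$ is a polynomial of degree at most $k+1$ with $f_{ij}(0)=f_{ij}(1)=0$. Let $\mu$ be the distribution of the play generated by $(A,i,j)$, and let $\pi_{Ai}$ be its expected payoff. Then

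$$f_{ij}'(0)=\beta_{ij}(\mu)-\delta_{ij}(\mu). \tag{1}$$

Here $\delta_{ij}(\mu)$ is the probability that an $A$-player who samples only $D$-plays switches. The term $\beta_{ij}(\mu)$ is the probability that a $D$-player switches when one given position of her sample holds an $A$-play and the others hold $D$-plays, summed over the $k$ positions. Both terms are affine in $\mu$.

The next lemma says that a first-order response to payoffs eliminates $A$ too quickly for the later decision to be learned.

**Lemma 1** *Fix a play-wise imitating rule, a plan $j$, and two actions $a,d$ at the decision after $A$ that pay $\pi_D/2$ and $1$ respectively. Suppose that there are $\sigma_a,\sigma_d>0$ such that*

$$f'_{ij}(0)=\sigma_i(\pi_{Ai}-\pi_D),\qquad i\in\{a,d\}, \tag{2}$$

*for every $q$ and every distribution on $\{0,1\}$ at $e$. Then there is a task without ties whose best actions are $A,d,j$ and which has the following property. The share of $A$ tends to zero from every state that is supported on $\{A,D\}\times\{a,d\}\times\{j\}$ and is sufficiently close to $(D,a,j)$.*

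**Proof of Theorem 1.** Suppose that the rule is efficient in all tasks without ties on the tree in question. Fix $(i,j)$, and give $i$ and $j$ positive payoffs and their alternatives payoff zero. The payoffs of these alternatives do not affect $f_{ij}$. If $\pi_{Ai}\ne\pi_D$, the task is without ties and all states on the edge with $0<\xi<1$ are admissible.

If $f'_{ij}(0)<0$, a small share of $A$ tends to zero. If $f'_{ij}(0)>0$, a positive share cannot tend to zero, since it stays positive and increases whenever it is small. Efficiency therefore requires $f'_{ij}(0)\ge0$ when $\pi_{Ai}>\pi_D$, and $f'_{ij}(0)\le0$ when $\pi_{Ai}<\pi_D$.

As $q$ and the distribution at $e$ vary, $\mu$ ranges over a triangle, whose interior is cut by the line $\pi_{Ai}=\pi_D$. The affine function (1) must vanish on this line. Hence

$$f'_{ij}(0)=\sigma_{ij}(\pi_{Ai}-\pi_D)\quad\text{with }\sigma_{ij}\ge0.$$

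The coefficient $\sigma_{ij}$ is determined by the tasks with $q=1$, so it does not depend on the payoff of $i$.

Now let both $A$ and $D$ end the task with certainty, with expected payoffs $1/3$ and $2/3$. By efficiency, no $f_{ij}$ vanishes identically.

If $k=1$, then $f_{ij}$ has degree at most two, so its zero at $0$ is simple. Thus $\sigma_{ij}>0$ for both values of $i$.

If $k=2$, then $f_{ij}$ has degree at most three, so at least one of its zeros at $0$ and $1$ is simple. Exchanging the names of $A$ and $D$ if necessary, we may assume that $f'_{ij}(0)\ne0$ for at least five of the nine pairs $(i,j)$. Two of these pairs have the same $j$. Call them $(a,j)$ and $(d,j)$.

In both cases Lemma 1 applies. The states in that lemma in which all four strategies are present are admissible, and they lead to the payoff $\pi_D<\pi^*$. This contradicts efficiency. ■

**Remark 1** The consistent rules of Cressman and Schlag (1998) are play-wise imitating. By their equation (12), they satisfy $f_{ij}(\xi)=\xi(1-\xi)(\pi_{Ai}-\pi_D)$. Lemma 1 thus shows that each of them, in some Centipede Bandit, leads to the inefficient outcome from an open set of interior states.

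## 4 Efficient Learning in General Tasks

Let $E_v$ be the set of strategies that take the action leading toward $v$ at every decision preceding $v$. Let $\gamma_v$ be the product of the chance probabilities on the path to $v$. Put

$$r_v=p(E_v),\qquad \rho_v=\gamma_vr_v,\qquad b_v(i)=p(s_v=i\mid E_v).$$

A sampled play passes through $v$ with probability $\rho_v$, and takes $i$ there with probability $\rho_vb_v(i)$. So $b_v$ describes what is *seen* at $v$, while $x_v$ describes what is *planned* there.

If $w$ is a next decision after action $i$ at $v$, then $r_w=r_vb_v(i)$. Sampled plays are therefore distributed as under the behavior strategy $b$. Let $Q_v(i)$ be the expected payoff of a sampled play, given that it takes $i$ at $v$.

### 4.1 The Witness Rules

Our rules combine three kinds of copying.

Most copying ignores payoffs. It leaves every $x_v$ unchanged, but it mixes plans, so that those who reach a decision become representative of the population.

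Payoffs enter as in the Proportional Observation Rule of Schlag (1999), but only when further sampled plays serve as *witnesses* for the actions being compared. A rare continuing action then declines at a rate of at most second order in its share, which avoids (2).

Finally, an individual is slightly more willing to follow someone who later departs from her own plan. This *trigger* creates an inflow of first order for as long as a later decision is unsettled.

Fix $\varepsilon>0$. Let $\kappa_v=\varepsilon^h$ if $v$ is the $h$-th decision on its path. We take $\varepsilon$ small enough that $\sum_v2\kappa_v\le1/2$. Denote the sampled payoffs by $y_1,\dots,y_k$.

**Definition 3** *The* Witness Rule *$F^k$ is defined for $k\in\{3,9\}$ on every tree, and for $k=2$ on one-sided trees. An individual with strategy $s$ selects at most one decision, choosing $v$ with probability $2\kappa_v$. Let $j=s_v$. If $s\in E_v$ and sampled play 1 takes an action $i\ne j$ at $v$, she replaces $j$ by $i$ with probability $(1+\varepsilon X)/2$. In all other cases she keeps $s$.*

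*Here $X=0$ unless all $k$ sampled plays pass through $v$. If they do, then $X=Wy_1+T$, where $W$ and $T$ are zero except as follows.*

*(a) For $k=3$: $W=1$ if play 2 takes $j$ and play 3 takes $i$ at $v$. Moreover, $T=1$ if play 2 takes $j$ at $v$ and play 1 takes an action other than $s_w$ at some decision $w$ following $v$.*

*(b) For $k=2$: $W=1$ if neither $i$ nor $j$ is continuing, or if one of them is and play 2 takes it at $v$. The term $T$ is as in (a).*

*(c) For $k=9$: $W=1$ if plays 2–5 take $i$ and plays 6–9 take $j$ at $v$. Moreover, $T=(y_1-y_2)(y_3-y_4)$ if plays 6–9 take $j$ at $v$ and there is a decision following action $i$ at which plays 1 and 3 take one action and plays 2 and 4 both take a second action.*

These rules are play-wise imitating and do not use the individual's own payoff. The trigger in (c) responds to a payoff difference at a later decision rather than to mere disagreement, which can persist when there are ties.

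### 4.2 Short-Run Dynamics

Since $|X|\le2$, an individual with $s\in E_v$ and $s_v\ne i$ switches to $i$ at $v$ with probability

$$\kappa_v\rho_vb_v(i)(1+\eta),\qquad|\eta|\le2\varepsilon, \tag{3}$$

where $\eta$ may depend on her whole strategy and on the state. Individuals outside $E_v$ do not switch at $v$, and nobody switches at two decisions in the same round.

For the remaining formulas, let the state be interior and all chance probabilities positive. Fix $v$ and abbreviate $b_i=b_v(i)$ and $Q_i=Q_v(i)$. Put $n=1$ if $k\in\{2,3\}$ and $n=4$ if $k=9$. The mass that moves from $j$ to $i$ at $v$ is

$$\kappa_vr_vb_j\left[\rho_vb_i+\varepsilon\rho_v^k\left(b_i\varphi_{ij}Q_i+b_i^nb_j^nT_{ji}\right)\right].$$

The witness probability $\varphi_{ij}$ equals $(b_ib_j)^n$ if $k\in\{3,9\}$. If $k=2$, it equals $b_i$ when $i$ is continuing, $b_j$ when $j$ is continuing, and $1$ otherwise. In all cases,

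$$\varphi_{ij}=\varphi_{ji},\qquad (b_ib_j)^n\le\varphi_{ij}\le1,\qquad \varphi_{ij}\le b_i^n\ \text{ if $i$ is continuing.} \tag{4}$$

For $k\in\{2,3\}$, the term $T_{ji}$ is a probability of disagreement. Draw a strategy from $p$ conditional on $E_v\cap\{s_v=j\}$, and independently draw a play conditional on its taking $i$ at $v$. Then $T_{ji}$ is the probability that the play departs from the strategy at some decision following $v$.

For $k=9$, plays 1 and 2 can part at only one node, and independence of the samples gives

$$T_{ji}=\sum_{w\text{ following }i}\left(\frac{\rho_w}{\rho_vb_i}\right)^4\sum_{a\ne a'}b_w(a)^2\,b_w(a')^2\,\big[Q_w(a)-Q_w(a')\big]^2 . \tag{5}$$

This is a conditional expectation of a variable bounded by one. So $0\le T_{ji}\le1$ in all cases.

The flows that do not involve $X$ cancel in pairs, and we obtain

$$x_v^{t+1}(i)-x_v^t(i)=\varepsilon\kappa_vr_v\rho_v^k\sum_{j\ne i}\Big[b_ib_j\varphi_{ij}(Q_i-Q_j)+b_i^nb_j^n\,(b_jT_{ji}-b_iT_{ij})\Big]. \tag{6}$$

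Define the *activity* at $v$ by $\lambda_v=\kappa_v\rho_vr_v$. Then $\lambda_v\le\varepsilon$, and $\lambda_w\le\varepsilon\lambda_v$ whenever $w$ follows $v$. The sum in (6) is at least $-2b_i$, and it is at least $-2b_i^{n+1}$ if $i$ is continuing. Since $r_vb_i\le x_v(i)$ and $\rho_v^k\le\rho_vr_v$, it follows that

$$x_v^{t+1}(i)\ge(1-2\varepsilon\lambda_v)\,x_v^t(i)\quad\text{for every }i, \tag{7}$$

$$x_v^{t+1}(i)\ge(1-2\varepsilon\kappa_v\rho_v^kb_i^n)\,x_v^t(i)\quad\text{for continuing }i. \tag{8}$$

### 4.3 Long-Run Outcomes

We can now state the main result.

**Theorem 2** *For every tree there is $\varepsilon_0>0$ such that the following holds whenever $0<\varepsilon\le\varepsilon_0$.*

*(i) $F^3$ is efficient in every task without ties.*

*(ii) If the tree is one-sided, $F^2$ is efficient in every task without ties.*

*(iii) $F^9$ is efficient in every task.*

*In each case, if the initial state is interior, then $x_v^t(G_v)\to1$ at every decision $v$ with $\gamma_v>0$.*

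The bound $\varepsilon_0$ does not depend on the payoff distributions, the chance probabilities or the initial state. Together with Theorem 1, this gives exact sample sizes.

**Corollary 1** *The smallest $k$ such that every tree has a play-wise imitating rule with sample size $k$ that is efficient in all its tasks without ties is three. For the class of one-sided trees, and for the Centipede Bandit alone, it is two.*

The Appendix shows that it suffices to prove $x_v^t(G_v)\to1$ for all $v$ under the following *standing assumptions*: all chance probabilities are positive, every decision has at least two actions, and the initial state is interior. We impose them for the rest of this section. Every individual keeps her strategy with probability at least $1/2$, so all later states are interior too. Of the numbers $\kappa_v$ we use only that $\kappa_v\le\varepsilon$, and that $\kappa_w\le\varepsilon\kappa_v$ when $w$ follows $v$. Constants implicit in $O(\cdot)$ depend only on the tree, and $\varepsilon$ is taken small relative to them.

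Call $v$ *persistent* if $\sum_t\lambda_v^t=\infty$. The main difficulty is that both the initial state and the trigger correlate plans across decisions, so $b_v$ may differ greatly from $x_v$. The next lemma bounds this correlation. Its error is relative, so it remains informative at decisions that almost nobody reaches.

**Lemma 2** *Let $u_1,\dots,u_h$ be the decisions preceding $w$, in order, and suppose that they are persistent. Then, in all sufficiently late rounds and for all actions $\theta_1,\dots,\theta_h,a$,*

$$p(s_{u_1}=\theta_1,\dots,s_{u_h}=\theta_h,\ s_w=a)=(1+O(\varepsilon))\,x_w(a)\prod_{l=1}^hx_{u_l}(\theta_l).$$

In particular, under this hypothesis and in late rounds,

$$b_w(a)\ \text{ and }\ p(s_w=a\mid E_v,\,s_v=j)\ \text{ lie between }\ \tfrac12x_w(a)\ \text{ and }\ 2x_w(a) \tag{9}$$

for every $v$ preceding $w$ and every $j\in S_v$. The hypothesis then also holds for each $u_l$ in place of $w$.

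Call $w$ *contested* if there is $c>0$ such that every sufficiently late round has two actions $a\ne a'$ with $x_w(a),x_w(a')\ge c$. For $k=9$ we require in addition that $|Q_w(a)-Q_w(a')|\ge c$. The trigger prevents a contested decision from being abandoned.

**Lemma 3** *If $w$ is contested and all decisions preceding it are persistent, then $\liminf_t r_w^t>0$.*

**Proof.** Let $u_1,\dots,u_h$ precede $w$, and let $i_l$ be the action at $u_l$ that leads toward $w$. We show that $x_{u_l}(i_l)$ is bounded away from zero for $l=h,h-1,\dots,1$. By (9), the same is then true of $r_w=\prod_lb_{u_l}(i_l)$.

Suppose that the claim holds for all indices above $l$, and write $v=u_l$ and $i=i_l$. A play that takes $i$ at $v$ reaches $w$ with probability

$$\frac{\rho_w}{\rho_vb_i}=\frac{\gamma_w}{\gamma_v}\prod_{l'>l}b_{u_{l'}}(i_{l'}),$$

which is bounded away from zero. It follows that there is $c'>0$ with $T_{ji}\ge c'$ for all $j\ne i$ in late rounds. For $k=9$ this is immediate from (5) and (9). For $k\in\{2,3\}$, whichever action the play takes at $w$, one of $a,a'$ differs from it. By (9), that action is planned by a fraction at least $c/2$ of $E_v\cap\{s_v=j\}$.

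Since $i$ is continuing, (4) shows that the sum in (6) is at least

$$b_i^n\Big[c'\sum_{j\ne i}b_j^{n+1}-2b_i\Big].$$

This is positive when $b_i$ is below some positive constant. Since $b_i\le2x_v(i)$, the share $x_v(i)$ rises in every late round in which it is below a fixed positive threshold. It never falls by more than half in one round. Hence it is bounded away from zero. ■

**Lemma 4** *Every decision is persistent.*

**Proof.** We use induction on the number of preceding decisions. If there are none, then $\lambda_w$ is a positive constant. Otherwise, suppose that all decisions preceding $w$ are persistent but that $\sum_t\lambda_w^t<\infty$.

Let $k\in\{2,3\}$. By (7), every $x_w(a)$ is bounded away from zero, so $w$ is contested. By Lemma 3, $\lambda_w=\kappa_w\gamma_wr_w^2$ is bounded away from zero, a contradiction.

Let $k=9$. Let $v$ be the last decision before $w$, and $i$ the action leading toward $w$. Then $\rho_v^9b_i^4\le r_w^2$, which is summable. By (8) and (9), $b_i$ is bounded away from zero. The ratio $\lambda_w/\lambda_v$ is a positive constant times $b_i^2$, so persistence of $v$ implies persistence of $w$. This is again a contradiction. ■

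Thus learning never stops at any decision. It remains to show that it has the right limit.

**Proof of Theorem 2.** By Lemma 4, (9) holds at every decision in late rounds. We argue backwards in the tree. Fix $v$ and suppose that $x_w(G_w)\to1$ for every $w$ following $v$. By (9), $b_w(G_w)\to1$ for these $w$. Hence $Q_w\to Q_w^*$, both for these decisions and for $w=v$.

We claim that $T_{ij}\to0$ for all distinct $i,j\in S_v$. For $k\in\{2,3\}$, each $G_w$ is a singleton, so

$$T_{ij}\le\sum_{w\text{ following }v}\Big[p(s_w\notin G_w\mid E_v,\,s_v=i)+1-b_w(G_w)\Big],$$

which tends to zero by (9). For $k=9$, consider a term of (5). If $a$ and $a'$ are both best actions, then $Q_w(a)-Q_w(a')\to0$. Otherwise $b_w(a)b_w(a')\to0$. This proves the claim.

If $G_v=S_v$, there is nothing to show. Otherwise, choose $\Delta>0$ such that $Q_i-Q_j\ge\Delta$ in late rounds for all $i\in G_v$ and $j\notin G_v$. Put $g^t=x_v^t(G_v)$ and sum (6) over $i\in G_v$. Flows within $G_v$ cancel, and (4) gives

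$$g^{t+1}-g^t\ \ge\ \varepsilon\kappa_vr_v\rho_v^k\Big(\sum_{i\in G_v}b_i^{n+1}\Big)\Big(\Delta\sum_{j\notin G_v}b_j^{n+1}-o(1)\Big). \tag{10}$$

By (9) and (10), for every $\delta>0$ the following holds in all sufficiently late rounds: $g$ rises if $g\le1-\delta$, and $g$ does not fall by more than $\delta$. So if $\limsup g^t=1$, then $g^t\ge1-2\delta$ eventually for every $\delta$, and $g^t\to1$.

If instead $\limsup g^t<1$, then $g^t$ is eventually increasing and has a limit in $(0,1)$. In every late round, some best action and some other action then have shares above a fixed positive constant, and their values $Q_v$ differ by at least $\Delta$. So $v$ is contested, and by Lemma 3, $r_v$ is bounded away from zero. By (9), the right side of (10) then exceeds a positive constant in all late rounds. This is impossible, because $g^t\le1$.

Thus $x_v(G_v)\to1$ for every $v$. The share of strategies that prescribe a best action everywhere therefore tends to one, and $\pi(p^t)\to\pi^*$. ■

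**Remark 2** The observations need not arrive together. Suppose that individuals see one play per round, as in Cressman and Schlag (1998), but store two earlier observations and all revise in every third round. The state is constant between revisions, so $F^3$ generates the same sequence of states, and Theorem 2 (i) applies.

## 5 Conclusion

Inefficiency under imitation of observed play is a matter of sample size. One observation does not suffice for two sequential decisions, and two observations do not suffice when both alternatives at a decision lead to further decisions. Three suffice for every tree in the absence of ties, and nine suffice in general.

The results have limits. Theorem 2 asserts convergence. It does not assert a rate, Lyapunov stability, or an increase of average payoffs in every round. It also leaves open how the particular rules of Cressman and Schlag behave in large trees. Theorem 1 concerns play-wise imitating rules, and its proof uses efficiency at admissible boundary states and in tasks with degenerate chance moves. When ties are allowed, we know only that the smallest sufficient sample size lies between three and nine.

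Some ingredients of our construction have relatives elsewhere. With two actions, the witness term of $F^3$ produces the factor $b^2(1-b)^2$ familiar from softmax policy gradient. The global convergence theorems of Agarwal et al. (2021) and Mei et al. (2020) for that method concern a single learner with exact gradients and a starting distribution that covers every state. Here play always starts at the root, and each individual stores only a pure strategy. Mertikopoulos and Viossat (2022) show that meeting several individuals can give rare strategies an advantage, which lets dominated strategies survive. Our trigger gives an advantage of this kind that disappears once later decisions are settled. Finally, Lemma 2 is an analogue of quasi-linkage equilibrium in population genetics (Kimura, 1965; Nagylaki, 1993), with payoff-independent copying in the role of recombination. It needs its own proof because the mixing rates here depend on the state and may tend to zero.

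## A Proofs

**Proof of Lemma 1.** Let $e$ pay $1$ with probability $\pi_D$. In the Twin Centipede, let $j$ pay $1$, and let all terminal actions other than $a,d,j$ pay $0$. For $q<1$ we have $\pi_{Aa}<\pi_D<\pi_{Ad}$. The task is then without ties, its best actions are $A,d,j$, and $f'_{aj}(0)<0$ by (2).

Apply (1) and (2) to $i=d$ and to the distribution $\mu$ concentrated on payoff $0$ at $e$. This shows that $\delta_{dj}(\mu)>0$ for that distribution. Hence there is $\delta_0>0$, independent of $q$, such that in the present task an individual with $(A,d,j)$ who samples only $D$-plays switches with probability at least $q\delta_0$. Fix $q<1$ with $q\delta_0>k(1-q)$.

No strategy outside the four in the statement ever appears. Let $\xi_a$, $\xi_d$ and $\zeta$ be the shares of $(A,a,j)$, $(A,d,j)$ and $(D,d,j)$, and put $\xi=\xi_a+\xi_d$. There is a constant $C$ such that

$$
\begin{aligned}
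\xi_a^{t+1}&\le\big(1+f'_{aj}(0)\big)\xi_a+k\xi_d+C\xi(\xi+\zeta),\\
\xi_d^{t+1}&\le\big(1-q\delta_0+k(1-q)\big)\xi_d+C\xi(\xi+\zeta),\\
\zeta^{t+1}&\le\zeta+(k+1)\xi .
\end{aligned}
$$

To see this, note first that an $A$-player samples only $D$-plays with probability at least $1-k\xi$. This gives the outflows. Next, adopting either $A$-strategy requires sampling an $A$-play. So the inflows into these strategies from strategies other than $(D,a,j)$ total at most $k\xi(\xi+\zeta)$. An individual with $(D,a,j)$ adopts $(A,a,j)$ with probability at most $\beta_{aj}\xi_a+k\xi_d+k^2\xi^2$. She adopts the plan $d$ only after seeing $d$ taken, which has probability at most $k(1-q)\xi_d$. Finally, the inflow into $(D,d,j)$ from $A$-players is at most $\xi$.

Put

$$\eta=\min\{1,\,-f'_{aj}(0),\,q\delta_0-k(1-q)\}>0,\qquad U=\xi_a+\frac{2k}{\eta}\xi_d\ge\xi .$$

The first two inequalities give

$$U^{t+1}\le(1-\eta/2)U+C'U(U+\zeta)$$

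for some $C'>0$. Let $L=\zeta+4(k+1)U/\eta$, so that $U+\zeta\le L$. If $L\le\eta/(4C')$, then $U^{t+1}\le(1-\eta/4)U$, and the third inequality gives $L^{t+1}\le L$. Thus $L^0\le\eta/(4C')$ implies $U^t\to0$. ■

**Reduction to the standing assumptions.** Take an admissible initial state. Delete every chance move of probability zero and every action that nobody plans, together with the subtrees following them. The deleted parts are never observed, so plans at deleted decisions neither change nor affect a Witness Rule. Next, suppress every decision with only one remaining action. No switch and no disagreement can occur there.

By admissibility and backward induction, these operations preserve $\pi^*$ and the values $Q_v^*(i)$ of the remaining actions. They also preserve the absence of ties. The formulas of Section 4.2 hold on the reduced tree with the original numbers $\kappa_v$, because an action that is continuing in the reduced tree was continuing before. A tree has finitely many reductions, so one $\varepsilon_0$ serves for all of them. If the initial state is interior, the only decisions removed are those with $\gamma_v=0$ or with a single action.

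It remains to show that the state of the reduced task becomes interior after finitely many rounds. No strategy ever disappears. We first show, by induction on depth, that eventually $p(E_v\cap\{s_v=a\})>0$ for all $v$ and $a$. Suppose that this holds at all decisions preceding $v$. By (3), an individual who plans $a$ at $v$ has a positive probability of adopting the actions leading to $v$, one after another from the root, while keeping $a$. This completes the induction.

From then on, any individual can acquire any given strategy with positive probability in finitely many rounds. She sets its actions in order of decreasing depth. To set the action at $v$ she first enters $E_v$, which alters only plans at decisions preceding $v$. So the state is eventually interior, and we count rounds from that point. ■

**Proof of Lemma 2.** We use induction on $h$, the case $h=0$ being trivial. Write a subscript $l$ in place of $u_l$. By the induction hypothesis, in late rounds the distribution of $(s_1,\dots,s_h)$ is within a factor $1+O(\varepsilon)$ of the product of its marginals. We consider only such rounds.

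Fix $a\in S_w$, and put $H=\{s_w=a\}$ and $m=p(H)$. A *tail of level $l$* is a list of actions $\theta=(\theta_l,\dots,\theta_h)$, identified with the event $\{s_l=\theta_l,\dots,s_h=\theta_h\}$. The empty tail has level $h+1$. Define

$$\psi(\theta)=p(H\mid\theta),\qquad z_l=\max_{i,j,\tau}|\psi(i,\tau)-\psi(j,\tau)|,\qquad Z_l=z_1+\dots+z_l,$$

where $i,j\in S_l$, $\tau$ ranges over tails of level $l+1$, and $Z_0=0$. Let $Y$ be the largest value of $\psi$ on any tail.

Since $\psi(\tau)$ is an average of the numbers $\psi(i,\tau)$, each of these is within $z_l$ of it. If $\theta$ has level $l$, then $E_l\cap\theta$ is a tail of level one. So is $E_w$. Consequently,

$$|p(H\mid E_l\cap\theta)-\psi(\theta)|\le Z_{l-1},\qquad|\psi(\theta)-m|\le Z_h,\qquad b_w(a)\le Y\le m+Z_h. \tag{11}$$

It therefore suffices to prove that $Z_h=O(\varepsilon m)$ in late rounds.

*Step 1: a recursion for $\psi$.* Fix a tail $\theta=(i,\tau)$ of level $l\le h$. With $\Delta p=p^{t+1}-p^t$,

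$$\psi^{t+1}(\theta)-\psi^t(\theta)=\frac{\Delta p(H\cap\theta)-\psi(\theta)\,\Delta p(\theta)}{p^{t+1}(\theta)} . \tag{12}$$

Each individual switches at no more than one decision, so the numerator is a sum of contributions from separate decisions. Only $u_l,\dots,u_h$ and $w$ contribute.

(a) *Switches at $u_l$.* Let $j\ne i$. By (3) and the induction hypothesis, the mass moving from $(j,\tau)$ to $\theta$ is

$$(1+O(\varepsilon))\,\kappa_l\rho_lb_l(i)\,p\big(E_l\cap(j,\tau)\big)=(1+O(\varepsilon))\,\lambda_lx_l(j)\,p(\theta).$$

By (3) and (11), the fraction of this mass that lies in $H$ is $\psi(j,\tau)+O(Z_{l-1}+\varepsilon Y)$. The mass moving in the opposite direction satisfies the same estimate, and the fraction of it in $H$ is $\psi(\theta)+O(Z_{l-1}+\varepsilon Y)$. The contribution to the numerator is thus

$$\lambda_lp(\theta)\Big[\sum_jx_l(j)\big(\psi(j,\tau)-\psi(\theta)\big)+O(Z_{l-1}+\varepsilon Y)\Big].$$

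(b) *Switches at $u_{l'}$ with $l<l'\le h$.* All who switch here belong to $E_{l'}\subseteq E_l$, and $\kappa_{l'}\rho_{l'}\le\varepsilon\kappa_l\rho_l$. The mass leaving $\theta$ is at most

$$2\kappa_{l'}\rho_{l'}\,p(E_l\cap\theta)=O(\varepsilon\lambda_lp(\theta)).$$

Those who enter $\theta$ belong to $E_l$ and agree with $\theta$ except at $u_{l'}$. Such individuals have total mass $O\big(r_lp(\theta)/x_{l'}(\theta_{l'})\big)$, and each enters with probability $O\big(\kappa_{l'}\rho_{l'}x_{l'}(\theta_{l'})\big)$. So the entering mass is also $O(\varepsilon\lambda_lp(\theta))$.

Each of these flows originates in a union of tails of level one. Within each such tail, the probability of a given switch is constant up to a factor $1+O(\varepsilon)$. Hence a fraction $O(Y)$ of the flow lies in $H$, and the contribution to the numerator is $O(\varepsilon\lambda_lp(\theta)Y)$.

(c) *Switches at $w$.* These leave $p(\theta)$ unchanged, and they affect $H\cap\theta$ only if $E_w\subseteq\theta$. In that case $E_w=E_l\cap\theta$, and the masses entering and leaving $H\cap\theta$ are each at most $2\kappa_w\rho_wb_w(a)p(E_w)$. By (11), the contribution is again $O(\varepsilon\lambda_lp(\theta)Y)$.

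The same estimates give $p^{t+1}(\theta)=(1+O(\lambda_l))p(\theta)=(1+O(\varepsilon))p(\theta)$. Substituting into (12),

$$\psi^{t+1}(i,\tau)=(1-\lambda_l)\psi(i,\tau)+\lambda_l\sum_jx_l(j)\psi(j,\tau)+\lambda_l\,O(Z_{l-1}+\varepsilon Y).$$

The middle term does not depend on $i$. By (11), there is therefore a constant $C\ge1$, depending only on the tree, such that

$$z_l^{t+1}\le(1-\lambda_l)z_l+C\lambda_l\,(Z_{l-1}+\varepsilon m+\varepsilon Z_h),\qquad l=1,\dots,h. \tag{13}$$

*Step 2: contraction.* Put $K=8C$ and

$$R=\frac1m\max_lK^{-l}z_l,\qquad M=m\cdot\max\{R,\,4C\varepsilon\}.$$

Then $z_l\le K^lM$ for every $l$. Hence

$$CZ_{l-1}\le2CK^{l-1}M=\tfrac14K^lM,\qquad C\varepsilon m\le\tfrac14M,\qquad C\varepsilon Z_h\le2C\varepsilon K^hM\le\tfrac14M,$$

where the last inequality holds for small $\varepsilon$. Since $\lambda_l\ge\lambda_h$, (13) yields

$$K^{-l}z_l^{t+1}\le(1-\lambda_l/4)M\le(1-\lambda_h/4)M .$$

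By (7), $m^{t+1}\ge(1-2\varepsilon\lambda_w)m\ge(1-\lambda_h/8)m$. Dividing, and using $1-\lambda_h/4\le(1-\lambda_h/8)^2$, we obtain

$$R^{t+1}\le(1-\lambda_h^t/8)\max\{R^t,\,4C\varepsilon\}.$$

Because $u_h$ is persistent, $R^t$ is at most $4C\varepsilon$ in some round, and it remains so in all later rounds. Thus $Z_h=O(\varepsilon m)$ in late rounds, as required. ■
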